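\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\Remark}{\medskip\noindent{\bf Remark:} }

\title{Circling Equilibria of Two-Beacon Mutual Pursuit in Three Dimensions:\\
Classification, Symmetry Breaking and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by station-keeping with bearing-only sensors, this paper studies two unit-speed agents in three dimensions which pursue each other while each references its own fixed beacon, under the constant bearing (CB) law of Galloway and Dey. The agents share the same control parameters, the beacons are distinct, and the CB parameter toward the beacons is nonzero. For this system, only sufficient conditions for the existence of \emph{circling equilibria} were known. We find all of these equilibria. Besides the two known symmetric families there is exactly one more, which we parametrize in closed form. We then give necessary and sufficient conditions for the exponential stability of every symmetric equilibrium, and an instability criterion for the new family. Finally, suppose that both CB parameters are negative and that the gain is sufficiently large, its products with the CB parameters being held fixed. We show that the new family then contains an exponentially stable equilibrium for every beacon separation above an explicit threshold.
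\end{abstract}

\section{Introduction}
\label{sec:intro}

Many animals steer by the direction in which they see a target \citep{Collett1975,Tucker2000}, and rules of this kind are attractive for vehicles with limited sensing. In constant bearing (CB) pursuit, an agent holds a fixed angle between its velocity and its line of sight. Pursuit arranged in a cycle generates circling and other collective motions, in the plane \citep{Marshall2004,GJK2013} as well as in space \citep{GJK2010}. To control where the circling takes place, \citet{GD2015,GD2018b} let each planar agent divide its attention between a neighbor and a beacon. They obtained stability conditions for two agents, and necessary conditions for larger collectives. A three-dimensional version for one beacon followed \citep{GD2018a}.

The closest work to ours is that of \citet{GD2019}, who introduced a three-dimensional law that needs only bearings. In their most general setting, configuration III, two agents in mutual pursuit reference two beacons a distance $2b$ apart. The CB parameter is $a$ toward the other agent and $a_0$ toward the beacon. For $a_0\neq0$, their Proposition 6.2 gives sufficient conditions for two families of circling equilibria. We call these \emph{antipodal} (the agents are on opposite sides of the beacon axis) and \emph{stacked} (one agent is directly above the other). That paper leaves two problems open. The first is to characterize a further type of equilibrium, seen in simulations, in which the midpoint of the agents also circles the axis. The second is to decide which equilibria are stable. We know of no later work on either problem.

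In the current work we keep the same model and hypotheses ($b>0$, $a_0\ne0$, and common parameters for the two agents), and prove the following.
\begin{itemize}
\item Every circling equilibrium is antipodal, stacked, or a member of one explicit family of \emph{skew} equilibria. We give necessary and sufficient existence conditions for each type (Proposition~\ref{prop:all}), which solves the first problem.
\item Exponential stability of the antipodal and stacked equilibria is decided by explicit inequalities, for all parameter values (Proposition~\ref{prop:sym}). In particular, if $a,a_0<0$, the antipodal equilibrium is unstable once $b$ exceeds an explicit value $b_*$.
\item For $a,a_0<0$, the skew family branches from the antipodal one at $b_*$. If the gain $\mu$ is large enough, with $\mu a$ and $\mu a_0$ fixed, then for every $b>b_*$ there are exactly two mirror pairs of skew equilibria. One pair is exponentially stable and the other is unstable (Propositions~\ref{prop:count} and~\ref{prop:skew}).
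\end{itemize}
The second problem is thus solved for all the equilibria in Proposition 6.2 of \citet{GD2019}, in the sense of exponential stability. For skew equilibria at moderate gain our answer is partial.

Section~\ref{sec:model} states the model and reduces it by the rotational symmetry. Section~\ref{sec:exist} classifies the equilibria. Sections~\ref{sec:sym} and~\ref{sec:skew} treat the stability of the symmetric and skew equilibria, respectively. Three longer proofs are given in the appendix.

\section{Modeling the Two-Agent, Two-Beacon System}
\label{sec:model}

\subsection{Self-Steering Particles under Beacon-referenced CB Pursuit}

Agent $i\in\{1,2\}$ has position $\br_i\in\mathbb{R}^3$ and unit velocity $\bx_i$, and $j$ denotes the other agent. The beacons are at $\br_{b1}=(0,0,-b)$ and $\br_{b2}=(0,0,b)$. The distances $\rho=|\br_1-\br_2|$ and $\rho_{ibi}=|\br_i-\br_{bi}|$ are required to be positive, and we put
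\[
\bar x_i=\bx_i\cdot\frac{\br_i-\br_j}{\rho},\qquad
\bar x_{ibi}=\bx_i\cdot\frac{\br_i-\br_{bi}}{\rho_{ibi}},\qquad
\tilde x=\bx_1\cdot\bx_2 .
\]
The control parameters are a gain $\mu>0$, an attention weight $\lambda\in(0,1)$, and $a,a_0\in[-1,1]$. With
\begin{equation}
\alpha=(1-\lambda)\mu,\qquad \beta=\lambda\mu,\qquad p=-\alpha a,\qquad q=-\beta a_0,
\end{equation}
the closed-loop dynamics of \citet[equation 29]{GD2019} are
\begin{equation}
\label{eq:model}
\dot\br_i=\bx_i,\qquad
\dot\bx_i=-(p+\alpha\bar x_i)\Bigl(\frac{\br_i-\br_j}{\rho}-\bar x_i\bx_i\Bigr)
-(q+\beta\bar x_{ibi})\Bigl(\frac{\br_i-\br_{bi}}{\rho_{ibi}}-\bar x_{ibi}\bx_i\Bigr).
\end{equation}
Throughout we assume $b>0$ and $q\neq0$. (The equilibria for $q=0$ are given in Proposition 6.1 of that paper.)

A \emph{circling equilibrium} is a solution along which $\rho$, $\rho_{1b1}$, $\rho_{2b2}$ and the heights of the agents are constant. Each agent then follows a horizontal circle about the beacon axis. Since $\rho$ is constant, the angular velocities agree, and since the speeds agree, so do the radii. Circling equilibria are therefore exactly the solutions that rotate rigidly about the axis, i.e.\ the equilibria of the shape dynamics of \citet{GD2019}. We count them modulo rotations about the axis and reflections in planes containing it, so we may take the motion to be counterclockwise.

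\subsection{Shape Variables Adapted to the Beacon Axis}

Let $(R_i,\theta_i,z_i)$ be the cylindrical coordinates of agent $i$, and define
\[
\zeta_1=b+z_1,\quad \zeta_2=b-z_2,\quad \by_i=(R_i,\zeta_i),\quad
\phi=\theta_1-\theta_2,\quad h=2b-\zeta_1-\zeta_2 .
\]
Then $\rho^2=R_1^2+R_2^2-2R_1R_2\cos\phi+h^2$ and $\rho_{ibi}=|\by_i|$. Put
\begin{equation}
\label{eq:mns}
\mm_i=\frac{(R_i-R_j\cos\phi,\,-h)}{\rho},\qquad
s_i=\pm\frac{R_j\sin\phi}{\rho},\qquad
\nn_i=\frac{\by_i}{|\by_i|},\qquad \be=(1,0).
\end{equation}
In any expression attached to agent $i$, the upper sign is for $i=1$ and the lower sign is for $i=2$. The unit vector $(\br_i-\br_j)/\rho$ has components $\mm_i$ in the $(R_i,\zeta_i)$ directions and $s_i$ in the azimuthal direction. Where the azimuthal speeds $v_i=R_i\dot\theta_i$ are positive, we have $v_i=\sqrt{1-|\dot\by_i|^2}$, and \eqref{eq:model} reduces to the nine-dimensional system
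\begin{equation}
\label{eq:shape}
\begin{aligned}
\ddot\by_i&=\frac{v_i^2}{R_i}\be-(p+\alpha\bar x_i)(\mm_i-\bar x_i\dot\by_i)
-(q+\beta\bar x_{ibi})(\nn_i-\bar x_{ibi}\dot\by_i),\\
\dot\phi&=\frac{v_1}{R_1}-\frac{v_2}{R_2},
\end{aligned}
\end{equation}
with $\bar x_i=\mm_i\cdot\dot\by_i+s_iv_i$ and $\bar x_{ibi}=\nn_i\cdot\dot\by_i$. The circling equilibria are the rest points of \eqref{eq:shape}, given by
\begin{equation}
\label{eq:G}
R_1=R_2,\qquad \bG_i\triangleq(p+\alpha s_i)\mm_i+q\nn_i-\frac{\be}{R_i}=\mathbf 0,\quad i=1,2.
\end{equation}

Stability always refers to local stability of these rest points. Let $\et=(\et_1,\et_2)$ be the variation of $(\by_1,\by_2)$, and let $\bG=(\bG_1,\bG_2)$. At an equilibrium of radius $R$ the linearization of \eqref{eq:shape} is
\begin{equation}
\label{eq:lin}
\ddot\et+C\dot\et+K\et+\bk\,\delta\phi=\mathbf 0,\qquad \delta\dot\phi=-R^{-2}\,\bl^T\et .
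\end{equation}
Here $K=\partial\bG/\partial(\by_1,\by_2)$, $\bk=\partial\bG/\partial\phi$, $\bl=(\be,-\be)$, and $C$ is block diagonal with blocks
\[
C_i=\alpha\,\mm_i\mm_i^T+\beta\,\nn_i\nn_i^T-(p+\alpha s_i)s_i\,\mathbb{I}.
\]
The characteristic polynomial, which is monic of degree nine, is
\begin{equation}
\label{eq:Pi}
\Pi(\sigma)=\det\begin{pmatrix}\sigma^2\mathbb{I}+\sigma C+K&\bk\\ R^{-2}\bl^T&\sigma\end{pmatrix}.
\end{equation}
An equilibrium is exponentially stable if and only if $\Pi$ is Hurwitz (all roots have negative real part), and it is unstable if some root has positive real part \citep[Chapter 4]{Khalil2002}. Measuring length and time in units of $R$ multiplies $\mu,\alpha,\beta,p,q$ and the roots of $\Pi$ by $R$. In stability calculations we may therefore take $R=1$.

\section{Classification of Circling Equilibria}
\label{sec:exist}

When $R_1=R_2=R$ we have $\mm_1=\mm_2\triangleq\mm$ and $s_1=-s_2\triangleq s$. At an equilibrium $\bar x_1=s$ and $\tilde x=\cos\phi$. We write
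\begin{gather*}
\kappa=1/R,\qquad c=\sqrt{1-s^2},\qquad t_i=p\pm\alpha s,\\
\mm=(\xi,-w)=c\,(\cos\gamma,-\sin\gamma),\qquad \nn_i=(\cos\psi_i,\sin\psi_i),
\end{gather*}
where $|\gamma|\le\pi/2$ and $|\psi_i|<\pi/2$. Then \eqref{eq:G} becomes
\begin{equation}
\label{eq:eq}
q\,\nn_i=\kappa\be-t_i\mm=(\kappa-t_i\xi,\;t_iw),\qquad i=1,2.
\end{equation}

\subsection{Case 1: $\bar x_1=0$}

This is the case treated by \citet{GD2019}. We rederive it briefly, using their variables $\rho_\pm$. Since $t_1=t_2$ and $q\ne0$, \eqref{eq:eq} gives $\nn_1=\nn_2$, so $\by_1=\by_2\triangleq\by=(R,\zeta)$. Moreover $\phi\in\{0,\pi\}$.

\textbf{If $\phi=0$}, then $\mm=(0,-\varepsilon)$, where $\varepsilon\in\{1,-1\}$ is the sign of $h$, and \eqref{eq:eq} reads $q\nn_i=(\kappa,\varepsilon p)$. This is equivalent to
\begin{equation}
\label{eq:stacked}
q>|p|,\qquad R=\frac1{\sqrt{q^2-p^2}},\qquad \zeta=\varepsilon\Phi,\qquad\text{where }\ \Phi\triangleq\frac{p}{q^2-p^2}.
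\end{equation}
The sign $\varepsilon$ is consistent exactly when $\rho=\varepsilon h=2(\varepsilon b-\Phi)$ is positive.

\textbf{If $\phi=\pi$}, then $\rho/2=|\by-(0,b)|$, and \eqref{eq:eq} says that $\by$ is a critical point of
\begin{equation}
\label{eq:W}
W(\by)=p\,|\by-(0,b)|+q\,|\by|-\log R .
\end{equation}
The variables $\rho_\pm=|\by-(0,b)|\pm|\by|$ are smooth coordinates on the half-plane $R>0$, with range $\rho_+>b>|\rho_-|$, and
\begin{equation}
\label{eq:heron}
4b^2R^2=(\rho_+^2-b^2)(b^2-\rho_-^2),\qquad 2b\zeta=b^2-\rho_+\rho_- .
\end{equation}
Up to a constant, $2W=(p+q)\rho_++(p-q)\rho_--\log(\rho_+^2-b^2)-\log(b^2-\rho_-^2)$. This function is strictly convex in $(\rho_+,\rho_-)$. It has a critical point if and only if $p+q>0$, namely
\begin{equation}
\label{eq:antipodal}
\rho_+=\frac{1+\sqrt{1+(p+q)^2b^2}}{p+q},\qquad
\rho_-=\frac{(q-p)b^2}{1+\sqrt{1+(q-p)^2b^2}} .
\end{equation}

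\subsection{Case 2: $\bar x_1\neq0$}

For $\phi\in(0,2\pi)$, \eqref{eq:mns} gives $\xi>0$ and
\begin{equation}
\label{eq:chart}
\cot\frac\phi2=\frac s\xi,\qquad \rho=\frac{2R\xi}{\xi^2+s^2},\qquad
\zeta_i=R\tan\psi_i,\qquad 2b=w\rho+\zeta_1+\zeta_2 .
\end{equation}
If $b$ is regarded as a real variable, these formulas define a diffeomorphism
\begin{equation}
\label{eq:diffeo}
(\kappa,\psi_1,\psi_2,\gamma,s)\longmapsto(R,\zeta_1,\zeta_2,\phi,b)
\end{equation}
from $(0,\infty)\times(-\frac\pi2,\frac\pi2)^3\times(-1,1)$ onto $(0,\infty)\times\mathbb{R}^2\times(0,2\pi)\times\mathbb{R}$, with inverse given by \eqref{eq:mns}. We may therefore solve \eqref{eq:eq} for a given $s$ and compute $b$ afterwards.

Taking norms in \eqref{eq:eq} shows that $t_1$ and $t_2$ are roots of
\begin{equation}
\label{eq:quadratic}
c^2t^2-2\kappa\xi\,t+\kappa^2-q^2=0 .
\end{equation}
They are distinct because $s\ne0$, so their sum and product determine the coefficients. With $D\triangleq q^2-\alpha^2s^2c^2$, and using $\xi^2+w^2=c^2$, we obtain
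\begin{equation}
\label{eq:vieta}
\kappa\xi=pc^2,\qquad \kappa^2=D+p^2c^2,\qquad \kappa^2w^2=c^2D .
\end{equation}
Hence $p>0$ and $D\ge0$. The first component of \eqref{eq:eq} now gives $\kappa q\cos\psi_i=D\mp\alpha psc^2$. These two numbers have the sign of $q$, and their sum is $2D\geq0$. Therefore $q>0$ and $D>\alpha p|s|c^2$. The last inequality says that $|s|$ belongs to
\begin{equation}
\label{eq:I}
I\triangleq\{s\in(0,1):\Lambda(s)<q^2\},\qquad \Lambda(s)\triangleq\alpha s(1-s^2)(p+\alpha s).
\end{equation}
From \eqref{eq:eq}, \eqref{eq:chart} and \eqref{eq:vieta} we find
\begin{equation}
\label{eq:skew}
\begin{gathered}
R=\frac1{\sqrt{D+p^2c^2}},\qquad
\rho=\frac{2pc^2}{Ds^2+p^2c^2},\qquad
\tilde x=1-\frac{2p^2c^4}{Ds^2+p^2c^2},\\
\rho_{ibi}=\frac{q}{D\mp\alpha psc^2},\qquad
\zeta_i=\frac{(p\pm\alpha s)\,w}{D\mp\alpha psc^2}.
\end{gathered}
\end{equation}
The last equation of \eqref{eq:chart} becomes
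\begin{equation}
\label{eq:closure}
b=pw\left[\frac{c^2}{Ds^2+p^2c^2}+\frac{q^2}{D^2-\alpha^2p^2s^2c^4}\right].
\end{equation}
The bracket is positive, so $w>0$, i.e.\ $w=Rc\sqrt D$. Over a common denominator, the numerator of the bracket is $\kappa^2(c^2D+q^2s^2)$, as one sees by substituting $\alpha^2s^2c^2=q^2-D$. Thus \eqref{eq:closure} is the equation $b=F(|s|)$, where
\begin{equation}
\label{eq:F}
F(s)\triangleq\frac{p\,c\,\sqrt{D(D+p^2c^2)}\;(q^2-\alpha^2s^2c^4)}{(Ds^2+p^2c^2)(D^2-\alpha^2p^2s^2c^4)} .
\end{equation}

Conversely, let $p,q>0$ and $|s|\in I$. Then \eqref{eq:vieta} defines $\kappa,\xi,w>0$ with $\xi^2+w^2=c^2$, and $t_1,t_2$ solve \eqref{eq:quadratic}. Hence \eqref{eq:eq} defines unit vectors $\nn_i$, and their first components are positive. The map \eqref{eq:diffeo} then yields an equilibrium with $b=F(|s|)$. We have arrived at our main result on existence.

\begin{proposition}
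\label{prop:all}
Consider the mutual pursuit system \eqref{eq:model} with $b>0$ and $a_0\ne0$. Its circling equilibria are exactly the following.

(a) \emph{Antipodal} ($\bar x_1=0$, $\tilde x=-1$). There is one if $p+q>0$ and none otherwise. It is given by \eqref{eq:heron} and \eqref{eq:antipodal}.

(b) \emph{Stacked} ($\bar x_1=0$, $\tilde x=1$). If $q>|p|$, there is one for each $\varepsilon\in\{1,-1\}$ with $\varepsilon b>\Phi$, given by \eqref{eq:stacked}. Otherwise there are none.

(c) \emph{Skew} ($\bar x_1\ne0$). If $p>0$ and $q>0$, there is one with $\bar x_1=s$ for each $s$ such that $|s|\in I$ and $F(|s|)=b$. It is given by \eqref{eq:skew} with $w=Rc\sqrt D$. Otherwise there are none.
\end{proposition}
\begin{proof}
Cases 1 and 2 are exhaustive, and in each the conditions were shown to be necessary and sufficient.
\end{proof}

\Remark Parts (a) and (b) are the families of \citet[Proposition 6.2]{GD2019}, with three small adjustments. The stacked case $a=0$ is included. The second stacked equilibrium for $a>0$ requires $b<-\Phi$. The sign of $\rho_-$ is the one in their derivation, which is opposite to the one printed in their part (d).

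\Remark At a skew equilibrium the midpoint of the agents follows a circle of radius $R|\cos(\phi/2)|>0$, so these are equilibria of the type that \citet{GD2019} observed. The equilibria for $s$ and $-s$ form a \emph{mirror pair}. They are exchanged by the symmetry $(\by_1,\by_2,\phi)\mapsto(\by_2,\by_1,-\phi)$ of \eqref{eq:shape} and have the same stability properties. As an example, $\lambda=1/2$, $\mu=2$, $a=a_0=-1/2$ and $s=0.2$ give $b\approx3.653$, $R\approx1.488$, $\rho_{1b1}\approx4.325$, $\rho_{2b2}\approx1.625$ and $\tilde x\approx-0.855$. Note also that the right side of \eqref{eq:closure} cannot vanish, so skew equilibria do not occur when the beacons coincide.

\subsection{Counting the Skew Equilibria}

Let $p,q>0$. The function $\Lambda$ is strictly log-concave on $(0,1)$ and vanishes at both ends. Hence $I=(0,1)$ if $q^2>\max_{[0,1]}\Lambda$, and otherwise $I=(0,s_-)\cup(s_+,1)$ with $0<s_-\le s_+<1$. From \eqref{eq:F},
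\begin{equation}
\label{eq:limits}
\lim_{s\to0}F=b_*\triangleq\sqrt{\frac1{p^2}+\frac1{q^2}},\qquad
\lim_{s\to1}F=0,\qquad \lim_{s\to s_\pm}F=\infty .
\end{equation}

\begin{lemma}
\label{lem:F}
Let $p,q>0$ and $s\in I$.

(a) If $s^2\ge1/2$, then $F'(s)<0$.

(b) If $\alpha\ge\max\{2q,\,q^3/p^2\}$, then $1/\sqrt2\notin I$, and $F'(s)>0$ whenever $s^2<1/2$.

(c) If $\Gamma\triangleq\alpha^2p^4(2p^2+3q^2)-q^6(p^2+2q^2)$ is nonzero, then $F'(s)$ has the sign of $\Gamma$ for all small $s$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:F}.
\end{proof}

\begin{proposition}
\label{prop:count}
Consider the system \eqref{eq:model} with $a,a_0<0$. For each $b>0$ the skew equilibria are finite in number, and the following hold.

(a) If $q^2\le\max_{[0,1]}\Lambda$, they exist for every $b>0$. Otherwise, the values of $b$ for which they exist form a bounded interval containing $(0,b_*)$.

(b) If $\alpha\ge\max\{2q,\,q^3/p^2\}$, there is exactly one mirror pair with $\bar x_1^2\geq1/2$ for every $b>0$. There is exactly one mirror pair with $\bar x_1^2<1/2$ if $b>b_*$, and none if $b\le b_*$.
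\end{proposition}
\begin{proof}
Finiteness holds because $F^2$ is a nonconstant rational function. Part (a) follows from \eqref{eq:limits} and continuity. In part (b), Lemma~\ref{lem:F} shows that $s_-\le1/\sqrt2\le s_+$, that $F$ increases strictly from $b_*$ to $\infty$ on $(0,s_-)$, and that it decreases strictly from $\infty$ to $0$ on $(s_+,1)$.
\end{proof}

\section{Stability of the Antipodal and Stacked Equilibria}
\label{sec:sym}

As \citet{GD2015} did in the plane, we factor the characteristic polynomial and apply a Routh--Hurwitz test. At an antipodal or stacked equilibrium, write $\nn=\nn_i$, $\psi=\psi_i$ and $\chi=\psi+\gamma$. Define the dimensionless quantities
\begin{equation}
\label{eq:params}
\begin{gathered}
Q=\frac{qR^2}{\rho_{1b1}},\qquad T=\frac{2pR^2}{\rho},\qquad J=Q+T,\qquad H=Q+\tilde xT,\\
N=\alpha\beta R^2\sin^2\chi,\qquad g=(1-\lambda)Q\sin^2\chi+\lambda J\cos^2\psi,
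\end{gathered}
\end{equation}
and
\begin{equation}
\label{eq:Delta}
\Delta=QJ(g+N)^2\sin^2\psi+NH(g-T)(g+N)-N^2H^2 .
\end{equation}
By Proposition~\ref{prop:all}, these are explicit functions of the parameters.

\subsection{Factoring the Characteristic Polynomial}

Take $R=1$. In the antipodal case $b=\tan\psi+\tan\gamma$, so $0<\chi<\pi$. In the stacked case $\gamma=\varepsilon\pi/2$. In both cases $\sin\chi\ne0$, so $C_0=\alpha\mm\mm^T+\beta\nn\nn^T$ is positive definite, and \eqref{eq:eq} gives $p=\sin\psi/\sin\chi$ and $q=\sin\gamma/\sin\chi$. It follows that
\begin{align}
&\text{antipodal:}&&\rho=\frac2{\cos\gamma},\quad Q=\frac{\tan\gamma}{\tan\psi+\tan\gamma},\quad T=1-Q;\label{eq:valA}\\
&\text{stacked:}&&Q=1,\quad p=\varepsilon\tan\psi,\quad \sin\chi=\varepsilon\cos\psi,\quad\cos\chi=-\varepsilon\sin\psi.\label{eq:valS}
\end{align}

Let $\perp$ denote rotation by $\pi/2$, and put $\et_\pm=(\et_1\pm\et_2)/2$. Differentiating \eqref{eq:mns} gives $\delta s_i=\pm\tilde x\,\delta\phi/\rho$ and $q\,\delta\nn_i=Q\nn^\perp(\nn^\perp\cdot\et_i)$. It also gives $p\,\delta\mm_i=T\mm^\perp(\mm^\perp\cdot\et_+)$ in the antipodal case, and $p\,\delta\mm_i=\pm T\be(\be\cdot\et_-)$ in the stacked case. Hence \eqref{eq:lin} splits into
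\begin{gather}
\ddot\et_++C_0\dot\et_++K_+\et_+=\mathbf 0,\label{eq:even}\\
\ddot\et_-+C_0\dot\et_-+K_-\et_-+\frac{\alpha\tilde x}{\rho}\,\mm\,\delta\phi=\mathbf 0,\qquad
\delta\dot\phi=-2\,\be\cdot\et_-,\label{eq:odd}
\end{gather}
where
\[
K_+=\be\be^T+Q\,\nn^\perp\nn^{\perp T}+\tfrac{1-\tilde x}{2}\,T\,\mm^\perp\mm^{\perp T},\qquad
K_-=J\,\be\be^T+Q\,\nn^\perp\nn^{\perp T}.
\]

The matrix $K_+$ is positive definite. This is clear in the stacked case. In the antipodal case its trace is $2$, and by \eqref{eq:valA}
\[
\det K_+=Q\cos^2\psi+T\cos^2\gamma+QT\sin^2\chi=\cos^2\psi\cos^2\gamma\,(1+\tan^2\psi+\tan^2\gamma)>0 .
\]
So \eqref{eq:even} is an oscillator with positive definite damping and stiffness, and its four eigenvalues have negative real part.

For \eqref{eq:odd}, put $M=\sigma^2\mathbb{I}+\sigma C_0+K_-$. The characteristic polynomial is
$\Pi_-=\sigma\det M-(2\alpha\tilde x/\rho)\,\be^T\operatorname{adj}(M)\,\mm$, where
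\begin{align*}
\det M&=\sigma^4+\mu\sigma^3+(J+Q+N)\sigma^2\\
&\qquad+\bigl[J(\alpha\sin^2\gamma+\beta\sin^2\psi)+Q(\alpha\cos^2\chi+\beta)\bigr]\sigma+JQ\cos^2\psi,\\
\be^T\operatorname{adj}(M)\,\mm&=\sigma^2\cos\gamma+\beta\sigma\sin\psi\sin\chi+Q\cos\psi\cos\chi .
\end{align*}
Using \eqref{eq:valA} or \eqref{eq:valS}, we obtain in both cases $\Pi_-=\sigma^5+A_1\sigma^4+\dots+A_5$ with
\begin{equation}
\label{eq:coeffs}
\begin{aligned}
A_1&=\mu,\qquad A_2=J+Q+N,\qquad A_4=JQ\cos^2\psi-\tilde xNT,\\
A_3&=\mu(J+Q-g)=\alpha(J+Q\cos^2\chi)+\beta(Q+J\sin^2\psi),\\
A_5&=\mu Q(J\cos^2\psi-g)=-(2\alpha\tilde x/\rho)\,Q\cos\psi\cos\chi .
\end{aligned}
\end{equation}

By the Li\'enard--Chipart criterion \citep[Chapter XV]{Gantmacher1959}, such a quintic is Hurwitz if and only if $A_1$, $A_3$, $A_5$ and the two quantities
\[
\Delta_2=A_1A_2-A_3,\qquad \Delta_4=\Delta_2(A_3A_4-A_2A_5)-(A_1A_4-A_5)^2
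\]
are all positive. Here $\Delta_2=\mu(g+N)$. To evaluate $\Delta_4$, put $X=(A_1A_4-A_5)/\Delta_2=Q-NH/(g+N)$. Then
\[
\Delta_4=-\Delta_2^2\,\frac{A_1X^2-A_3X+A_5}{A_1}
=-\Delta_2^2\bigl[(X-Q)^2+(g-T)(X-Q)-QJ\sin^2\psi\bigr]=\mu^2\Delta .
\]
The identity $\Delta_4=\mu^2\Delta$ is polynomial in $N$, so it also holds when $\Delta_2=0$. If $Q,J>0$, then $g$, $A_3$ and $\Delta_2$ are positive, and $\Pi_-$ is Hurwitz exactly when $A_5>0$ and $\Delta>0$. A real monic polynomial with no root of positive real part is a limit of Hurwitz polynomials. Hence, in every case, $A_5<0$ or $\Delta<0$ implies instability.

\subsection{Conditions on the Parameters}

We now return to the original units.

\medskip\noindent\textbullet\ \textbf{The antipodal case.} Here $J=1$, $Q$ has the sign of $q$, and $A_5$ has the sign of $q\cos\chi$. If $pq\le0$, then $\psi\gamma\le0$, so $\cos\chi>0$. If $p,q>0$, both $\psi$ and $\gamma$ are positive and increase with the common value of $p\sin\gamma=q\sin\psi$. Therefore $\chi$ and
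\[
b=\frac{\tan\psi+\tan\gamma}{p\cos\gamma+q\cos\psi}
\]
increase together. At $\chi=\pi/2$ we have $\tan\psi=p/q$ and $b=b_*$. Thus $\cos\chi$ has the sign of $b_*-b$.

\medskip\noindent\textbullet\ \textbf{The stacked case.} Here $A_5$ has the sign of $p$, by \eqref{eq:valS}. If $p>0$, then $\varepsilon=1$, $Q=1$, $H=J=1+T$, and
\[
T=\frac{\Phi}{b-\Phi}>0,\qquad \sin^2\psi=\frac{p^2}{q^2},\qquad N=\frac{\alpha\beta}{q^2},\qquad g=(1+\lambda T)\cos^2\psi .
\]
So $\Delta/J$ is a quadratic polynomial in $T$ whose coefficients do not depend on $b$:
\begin{equation}
\label{eq:P}
P(T)=(g+N)^2\sin^2\psi+N(g-T)(g+N)-N^2(1+T).
\end{equation}
Its constant term is $\cos^2\psi\,[(\cos^2\psi+2N)\sin^2\psi+N\cos^2\psi]>0$. Its leading coefficient is
\[
\lambda\cos^2\psi\,\bigl[\lambda\sin^2\psi\cos^2\psi-N(1-\lambda\cos^2\psi)\bigr].
\]
This is negative, because $|a|\le1$ gives $N(1-\lambda)=\lambda\alpha^2/q^2\ge\lambda\sin^2\psi$. Hence $P$ has exactly one positive root $T_0$, and $\Delta$ has the sign of $T_0-T$.

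\begin{proposition}
\label{prop:sym}
Consider the mutual pursuit system \eqref{eq:model} with $b>0$ and $a_0\ne0$.

(a) The antipodal equilibrium, when it exists, is exponentially stable if and only if all three of the following hold:
\[
\text{(i) } a_0<0;\qquad \text{(ii) } a\ge0\ \text{ or }\ b<b_*;\qquad \text{(iii) } \Delta>0 .
\]
It is unstable if $a_0>0$, if $a,a_0<0$ and $b>b_*$, or if $\Delta<0$.

(b) A stacked equilibrium is exponentially stable if and only if
\[
a<0\quad\text{and}\quad b>\Phi\,(1+1/T_0),
\]
where $T_0$ is the positive root of the quadratic \eqref{eq:P}. It is unstable if $a>0$, or if $a<0$ and $b<\Phi(1+1/T_0)$.
\end{proposition}
\begin{proof}
The subsystem \eqref{eq:even} is always stable. By the two cases above, $A_5>0$ is equivalent to (i) and (ii) in part (a), and to $a<0$ in part (b). In both parts it implies $Q,J>0$. The assertions now follow from the signs of $A_5$ and $\Delta$.
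\end{proof}

\Remark If $p=q>0$, the antipodal equilibrium has $\psi=\gamma>0$, so $H=0$ and $\Delta>0$. It is then exponentially stable exactly when $b<\sqrt2/p$. In general, condition (iii) cannot be dropped. For $a=0$ we have $g<1$ and $\Delta=N[g^2-(1-g)N]$, which is negative when $\mu$ is large with $q,\lambda,b$ fixed.

\Remark An unstable antipodal equilibrium can still appear in a simulation with symmetric initial data. The set where $\br_2=-\br_1$ and $\bx_2=-\bx_1$ is invariant. On it, taking the axial component of $\br_1\times\dot\bx_1$ in \eqref{eq:model} gives
\[
\frac{d}{dt}\log(R_1v_1)=(p+\alpha\bar x_1)\bar x_1+(q+\beta\bar x_{1b1})\bar x_{1b1}.
\]
Hence $V=W(\by_1)-\log v_1$, a logarithmic Lyapunov function in the spirit of \citet{JK2005}, satisfies $\dot V=-\alpha\bar x_1^2-\beta\bar x_{1b1}^2$. If $p+q>0$, its sublevel sets in $\{R_1>0,\ v_1>0\}$ are compact, and $\dot V=0$ only where $\dot\by_1=\mathbf 0$. By LaSalle's principle, every such solution with $R_1v_1>0$ converges to the antipodal equilibrium.

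\section{Stability of the Skew Equilibria}
\label{sec:skew}

Let $p,q>0$. By the mirror symmetry it suffices to consider $s\in I$, with $b=F(s)$. The splitting of Section~\ref{sec:sym} is no longer available, but the sign of the constant term of $\Pi$ can be read from the graph of $F$.

\begin{lemma}
\label{lem:sign}
At the skew equilibrium with $\bar x_1=s\in I$, the number $\Pi(0)$ is a positive multiple of $F'(s)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

Consequently, if $F'(s)<0$, then $\Pi$ has a positive root. If instead $F'(s)>0$ and at least eight roots have negative real part, then all nine do. Indeed, a single remaining root would be real and nonnegative, which would give $\Pi(0)\le0$. We can locate eight such roots in two regimes.

The first is $s\to0$. By \eqref{eq:skew} and \eqref{eq:limits}, the skew equilibrium then tends to the antipodal equilibrium at $b=b_*$. There $\chi=\pi/2$ and $g=Q=\cos^2\psi=1-T\in(0,1)$. With $R=1$, \eqref{eq:coeffs} gives
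\[
\Pi_-=\sigma\bigl[\sigma^4+\mu\sigma^3+(1+Q+N)\sigma^2+\mu\sigma+Q^2+NT\bigr].
\]
The quartic has positive coefficients, and its remaining Hurwitz condition is $Q+N>Q^2+NT$, which holds. Together with \eqref{eq:even} this gives eight roots with negative real part, and they persist for small $s$.

The second regime is large gain. The threshold below is uniform over the whole branch, including the limits $b\to b_*$ and $b\to\infty$.

\begin{lemma}
\label{lem:gain}
Fix $p,q>0$ and $\lambda\in(0,1)$. There is $\mu_1$ such that, for all $\mu\ge\mu_1$ and all $s\in I$ with $s^2<1/2$, at least eight roots of $\Pi$ have negative real part.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

\begin{proposition}
\label{prop:skew}
Consider the system \eqref{eq:model} with $a,a_0<0$, and its skew equilibria with $|\bar x_1|=s\in I$ and $b=F(s)$.

(a) They are unstable if $F'(s)<0$, and in particular if $s^2\ge1/2$. They can be exponentially stable only if $F'(s)>0$.

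(b) Fix $\mu,\lambda,a,a_0$, and let $\Gamma$ be as in Lemma~\ref{lem:F}. For all sufficiently small $s$ they are exponentially stable if $\Gamma>0$ and unstable if $\Gamma<0$. The first case holds whenever $p\ge q$.

(c) Fix $p,q>0$ and $\lambda$, and let $\mu$ vary, with $a=-p/\alpha$ and $a_0=-q/\beta$. There is $\mu_0=\mu_0(p,q,\lambda)$ such that, for all $\mu\ge\mu_0$ and all $b>b_*$, there are exactly two mirror pairs of skew equilibria. The pair with $\bar x_1^2<1/2$ is exponentially stable. The other pair and the antipodal equilibrium are unstable.
\end{proposition}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:sign} and~\ref{lem:F}(a). Part (b) follows from Lemma~\ref{lem:F}(c) and the discussion above. If $p\ge q$, then $\alpha\ge p\ge q$, so $\Gamma>0$. For part (c), choose $\mu_0\ge\mu_1$ so large that $|a|,|a_0|\le1$ and $\alpha\ge\max\{2q,q^3/p^2\}$. Proposition~\ref{prop:count}(b) gives the count. For the pair with $s^2<1/2$, Lemma~\ref{lem:F}(b) gives $F'(s)>0$ and Lemma~\ref{lem:gain} gives eight roots with negative real part, so $\Pi$ is Hurwitz. The last sentence follows from part (a) and Proposition~\ref{prop:sym}(a).
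\end{proof}

\section{Conclusion}

For two agents with common parameters, two distinct beacons and $a_0\ne0$, we have found every circling equilibrium and determined which of the symmetric ones are exponentially stable. When both CB parameters are negative, separating the beacons by more than $2b_*$ destabilizes the antipodal formation. At large gain a stable formation still exists beyond this point, in which the two identical agents keep different distances from their beacons.

Some questions remain. We have not decided the stability of skew equilibria with $F'(s)>0$ at moderate gain away from $b_*$, and our proof gives no explicit value for $\mu_0$. The regions of attraction, and systems with unequal parameters or more agents, are also left open.

\appendix
\section{Supplemental Calculations}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\subsection{Proof of Lemma~\ref{lem:F}}
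\label{app:F}

The function $F$ is homogeneous in $(\alpha,p,q)$, as are the hypotheses, so we may take $\alpha=1$. Put $u=s^2$ and $d=D/c^2=q^2/(1-u)-u$. Then $s\in I$ means $d>p\sqrt u$, and
\[
F=\frac{p\sqrt{d(d+p^2)}\,(d+u^2)}{\sqrt{1-u}\,(du+p^2)(d^2-p^2u)} .
\]
Let $f=\log F$, and in this proof let primes on $f$ and $d$ denote derivatives in $u$. Then
\begin{equation}
\label{eq:fprime}
f'=\frac1{2(1-u)}+\frac{2u}{d+u^2}-\frac d{du+p^2}+\frac{p^2}{d^2-p^2u}-\frac{d'}{d}\,(\Omega_1+\Omega_2),
\end{equation}
where
\begin{gather*}
\Omega_1=\frac{p^2}{2(d+p^2)}+\frac{du}{du+p^2}>0,\qquad
\Omega_2=\frac{u^2}{d+u^2}+\frac{2p^2u}{d^2-p^2u}>0,\\
d'=\frac{q^2}{(1-u)^2}-1=\frac{d+2u-1}{1-u}.
\end{gather*}

(a) Let $u\ge1/2$. Then $d'/d\ge1/(1-u)\ge1/u$. Also $du/(du+p^2)\ge d/(d+2p^2)\geq d/(2d+2p^2)$, so $\Omega_1\ge1/2$. Hence $(d'/d)(\Omega_1+\Omega_2)\ge\frac1{2(1-u)}+\Omega_2/u$, and \eqref{eq:fprime} gives
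\[
f'\le\frac u{d+u^2}-\frac d{du+p^2}-\frac{p^2}{d^2-p^2u}
=-\frac{d^2-p^2u}{(d+u^2)(du+p^2)}-\frac{p^2}{d^2-p^2u}<0 .
\]

(b) Now $q\le1/2$ and $q^3\le p^2$. At $u=1/2$ we have $d=2q^2-1/2\le0$, so $1/\sqrt2\notin I$. On $[0,1/2)$ we have $d'<0$, so $d^3\le q^6\le p^4$. Therefore, for $s\in I$ with $u<1/2$, \eqref{eq:fprime} gives $f'>-d/p^2+p^2/d^2\ge0$.

(c) The function $f$ is smooth at $u=0$, where $d=q^2$ and $d'=q^2-1$. Thus
\[
f'(0)=\frac12-\frac{q^2}{p^2}+\frac{p^2}{q^4}-\frac{(q^2-1)p^2}{2q^2(p^2+q^2)}=\frac{\Gamma}{2p^2q^4(p^2+q^2)},
\]
and the claim follows by continuity. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}
\label{app:sign}

The columns in \eqref{eq:Pi} correspond to $R_1,\zeta_1,R_2,\zeta_2,\phi$. Set $\sigma=0$, add the third column to the first, and expand along the last row. With $\bG$ restricted to $R_1=R_2=R$, this gives
\[
\Pi(0)=-\frac1{R^2}\det\frac{\partial\bG}{\partial(R,\zeta_1,\zeta_2,\phi)}
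=-\frac1{R^2}\det\frac{\partial(\bG,b)}{\partial(R,\zeta_1,\zeta_2,\phi,b)} .
\]

The diffeomorphism \eqref{eq:diffeo} reverses orientation. Since its domain is connected, it is enough to check this at $s=0$. Its Jacobian is block triangular, with $\partial R/\partial\kappa<0$ and $\partial\zeta_i/\partial\psi_i>0$. The remaining block $\partial(\phi,b)/\partial(\gamma,s)$ has positive determinant, because $\partial\phi/\partial\gamma=0$, $\partial\phi/\partial s<0$ and $\partial b/\partial\gamma>0$ at $s=0$. So $\Pi(0)$ is a positive multiple of
\begin{equation}
\label{eq:jac}
\det\frac{\partial(\bG,b)}{\partial(\kappa,\psi_1,\psi_2,\gamma,s)} .
\end{equation}

In these coordinates $\bG_i=t_i\mm+q\nn_i-\kappa\be$ and $\partial\mm/\partial\gamma=-(w,\xi)$. By \eqref{eq:eq}, $q\,\nn_i\cdot(w,\xi)=\kappa w$. Resolving the derivatives of $\bG_i$ in the positively oriented basis $(\nn_i,\nn_i^\perp)$, we get
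\[
\det\frac{\partial\bG}{\partial(\kappa,\psi_1,\psi_2,\gamma)}
=\det\begin{pmatrix}
-\cos\psi_1&0&0&-t_1\kappa w/q\\ \ast&q&0&\ast\\
-\cos\psi_2&0&0&-t_2\kappa w/q\\ \ast&0&q&\ast
\end{pmatrix}
=q\kappa w\,(t_1\cos\psi_2-t_2\cos\psi_1).
\]
By \eqref{eq:eq} this equals $2\alpha s\kappa^2w>0$. The Schur complement of this block in \eqref{eq:jac} is the derivative of $b$ with respect to $s$ along the curve $\bG=\mathbf 0$, which is $F'(s)$. Hence \eqref{eq:jac} equals $2\alpha s\kappa^2wF'(s)$. \qed

\subsection{Proof of Lemma~\ref{lem:gain}}
\label{app:gain}

Take any sequence of skew equilibria with $\mu\to\infty$, $s\in I$ and $s^2<1/2$. It suffices to show that the conclusion holds along a subsequence. We find roots on three different scales, using the fact that zeros of analytic functions persist under locally uniform convergence to a nonzero limit.

\medskip\noindent\textbf{The limit of the linearization.}
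Since $D>0$ and $c^2>1/2$, the numbers $\alpha s$ are bounded. Passing to a subsequence, we have $\alpha s\to\nu\ge0$ and $s\to0$. Then $D\to q^2-\nu^2\ge p\nu$. This limit is positive whether or not $\nu=0$, and we call it $k^2$, with $k>0$. So $R$ has a positive finite limit, and we may rescale each equilibrium to have $R=1$. From now on $p,q,\nu,k$ denote the rescaled limits, and $\tau=\nu/k$. By \eqref{eq:vieta} and \eqref{eq:skew},
\begin{gather*}
p^2+k^2=1,\qquad q^2=k^2+\nu^2,\\
\phi\to\pi,\qquad \rho\to2/p,\qquad \mm\to(p,-k),\qquad t_i\to p\pm\nu,\qquad q/\rho_{ibi}\to k^2\mp p\nu .
\end{gather*}
Below, all planar vectors are written in the limiting orthonormal basis $(\mm,\mm^\perp)$. Then $\be=(p,k)$, and $\nn_i$ tends to the unit vector along $(\mp\tau,1)$. Put $\hat C=C/\mu$ and $\hat\bk=\bk/\mu$. Differentiating \eqref{eq:mns} and \eqref{eq:G} shows that $\hat C$, $\hat\bk$ and $K$ converge. Writing $\bm\Sigma=\et_1+\et_2$, their limits are given by
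\begin{equation}
\label{eq:limitmatrices}
\begin{aligned}
(\hat C\et)_i&=(1-\lambda)(\mm\cdot\et_i)\,\mm+\frac{\lambda}{1+\tau^2}\bigl((\mp\tau,1)\cdot\et_i\bigr)(\mp\tau,1),\qquad
\hat\bk_i=\mp\frac{(1-\lambda)p}{2}\,\mm,\\
(K\et)_i&=\frac{p(p\pm\nu)}2(\mm^\perp\cdot\bm\Sigma)\,\mm^\perp
\pm\nu\Bigl(\be\cdot\et_j-\frac p2\,\mm\cdot\bm\Sigma\Bigr)\mm\\
&\qquad+\frac{k^2\mp p\nu}{1+\tau^2}\bigl((1,\pm\tau)\cdot\et_i\bigr)(1,\pm\tau)+(\be\cdot\et_i)\,\be .
\end{aligned}
\end{equation}
The four terms of $K$ come from varying $\mm_i$, $s_i$, $\nn_i$ and $1/R_i$, in that order. The limit of $\hat C$ is positive definite.

\medskip\noindent\textbf{Four roots of order $\mu$.}
By \eqref{eq:Pi}, $\mu^{-9}\Pi(\mu z)\to z^5\det(z\mathbb{I}+\hat C)$. This gives four roots of order $\mu$ with negative real part.

\medskip\noindent\textbf{Two roots of order $1$.}
Let $\bv=-\hat C^{-1}\hat\bk$, formed before passing to the limit. On compact sets not containing $\sigma=0$, take the Schur complement in \eqref{eq:Pi} and expand $(\mu\sigma\hat C+\sigma^2\mathbb{I}+K)^{-1}$ in powers of $1/\mu$. For large $\mu$, the equation $\Pi(\sigma)=0$ becomes
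\begin{equation}
\label{eq:middle}
\sigma^2+\bl^T\bv=\frac1{\mu\sigma}\,\bl^T\hat C^{-1}(\sigma^2\mathbb{I}+K)\bv+O(\mu^{-2}).
\end{equation}
In the limit, $\bv_i=\frac p2(\pm1,\tau)$ and $\bl^T\bv=p^2$. So there is a root $\sigma\to\mathrm{i}p$. Since $\bl^T\bv$ is real, the imaginary part of \eqref{eq:middle} shows that $\mu\operatorname{Re}\sigma\to-\Theta/(2p^2)$, where $\Theta$ is the limit of $\bl^T\hat C^{-1}(K-p^2\mathbb{I})\bv$. From \eqref{eq:limitmatrices},
\begin{align*}
\bigl((K-p^2\mathbb{I})\bv\bigr)_i&=\frac p2\,(\pm q^2-p\nu,\ 2k\nu\pm pk),\\
(\hat C^{-1}\bl)_i&=\pm\Bigl[\frac{p\pm\nu}{1-\lambda}\,(1,\pm\tau)+\frac{q^2}{\lambda k}\,(0,1)\Bigr].
\end{align*}
Taking inner products and summing over $i$ gives
\[
\Theta=p^2\Bigl(\frac{q^2+2\nu^2}{1-\lambda}+\frac{q^2}{\lambda}\Bigr)>0 .
\]
Hence this root and its conjugate eventually have negative real part.

\medskip\noindent\textbf{At least two roots of order $1/\mu$.}
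By \eqref{eq:Pi},
\[
\mu^{-1}\Pi(z/\mu)\to\det\begin{pmatrix}z\hat C+K&\hat\bk\\ \bl^T&0\end{pmatrix}.
\]
This bordered determinant is a nonzero constant times $\det\bigl(U_1^T(z\hat C+K)U_2\bigr)$, where the columns of $U_1$ and $U_2$ are bases of the orthogonal complements in $\mathbb{R}^4$ of $\hat\bk$ and $\bl$, respectively. Listing the block of agent $i$, we choose
\[
U_1:\ (1,\pm\tau),\ \ (-\tau,\pm1),\ \ (0,1+\tau^2);\qquad\quad
U_2:\ (1,0),\ \ \pm(-k,p),\ \ (0,1).
\]
With $L=1+\tau^2+\nu^2$, \eqref{eq:limitmatrices} gives
\[
\tfrac12\,U_1^T(z\hat C+K)U_2=
\begin{pmatrix}
1+(1-\lambda)z&2pk\nu&pk\\
-\tau(p^2+z)&\lambda pz&0\\
pk&\nu(\lambda z-k^2-p^2\tau^2)&L+\lambda z
\end{pmatrix}.
\]
Put $L'=2L+k^2+p^2\tau^2$ and expand along the second row. The determinant is $p$ times
\[
\nu^2(z+p^2)(\lambda z+L')+\lambda z\bigl[(1+(1-\lambda)z)(L+\lambda z)-p^2k^2\bigr]=B_3z^3+B_2z^2+B_1z+B_0,
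\]
where
\begin{align*}
B_3&=\lambda^2(1-\lambda),& B_2&=\lambda\bigl(\nu^2+\lambda+(1-\lambda)L\bigr),\\
B_1&=\nu^2(L'+\lambda p^2)+\lambda(L-p^2k^2),& B_0&=\nu^2p^2L' .
\end{align*}
Since $L\ge1$ and $p,k<1$, we have $B_2>B_3>0$ and $B_1>B_0\ge0$. If $\nu>0$, all coefficients are positive and $B_1B_2>B_0B_3$, so the cubic is Hurwitz. If $\nu=0$, it is $z$ times a Hurwitz quadratic. In either case $\Pi$ eventually has at least two roots of order $1/\mu$ with negative real part.

\medskip
The three groups lie on different scales, so together they contain at least eight roots, counted with multiplicity. \qed

\end{document}
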